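# SOLVING A COMBINATION OF INVERSE STRONGLY MONOTONE VARIATIONAL INEQUALITIES FOR ALL WEIGHTS AT ONCE

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the inclusion $0\in\sum_{i=1}^m\lambda_iE_ix+Bx$ in a Hilbert space, where the $E_i$ are inverse strongly monotone and $B$ is maximal monotone. No common solution is assumed. The task is to find a point of residual at most $\varepsilon$ for every weight $\lambda$ in the simplex. We fix $m$, and assume bounds on the distance from the starting point to each solution set and on the differences of the operators at that point. The optimal dimension-free number of operator and resolvent evaluations is then of order $\varepsilon^{-3/2}$ for $m=2$ and $\varepsilon^{-(m-1)}$ for $m\ge4$. For $m=3$ it is of order $\varepsilon^{-2}\log(1/\varepsilon)$, up to a factor $(\log\log(1/\varepsilon))^3$. Treating the weights separately costs $O(\varepsilon^{-m})$. Our method is a deterministic Halpern forward-backward scheme whose anchors are averages of earlier solutions. The lower bounds hold for arbitrary randomized algorithms.

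**MSC:** 47H05, 47J25, 49J40, 68Q25

**Keywords:** Variational inequality problems, inclusion problems, inverse strongly monotone operators, solution path, oracle complexity

## 1. Introduction

Given an operator $A$ and a maximal monotone operator $B$ on a real Hilbert space $H$, the inclusion problem asks for a point $x$ with

$$0\in Ax+Bx. \tag{1.1}$$

If $B$ is the normal cone of a closed convex set $C$, this is the variational inequality $VI(C,A)$. For inverse strongly monotone $A$ and small $r>0$, the solutions are the fixed points of the nonexpansive mapping $T=J_r^B(I-rA)$, where $J_r^B=(I+rB)^{-1}$. In 1967, Halpern [1] introduced the anchored iteration

$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n. \tag{1.2}$$

Sabach and Shtern [2] and Lieder [3] showed that suitable coefficients give residual $\varepsilon$ after $O(1/\varepsilon)$ steps. Diakonikolas [4] developed this approach for monotone inclusions, and Park and Ryu [5] proved an exactly matching lower bound for the fixed point problem. The cost of one problem is thus understood.

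For two inverse strongly monotone operators $E$ and $F$, Kangtunyakarn [6] considered

$$VI(C,\lambda E+(1-\lambda)F),\qquad 0<\lambda<1. \tag{1.3}$$

He proved that this set equals $VI(C,E)\cap VI(C,F)$ whenever the intersection is nonempty. In 2020, Pakdeerat and Sitthithakerngkiet [7] used this fact to look for a common solution of (1.1) and the two variational inequalities, by means of the scheme

$$\begin{aligned} z_n&=x_n+\phi_n(x_n-x_{n-1}),\\ u_n&=\alpha_nu+\beta_nz_n+\gamma_nJ^B_{r_n}(I-r_nA)z_n,\\ x_{n+1}&=P_C\big(I-\rho(\lambda E+(1-\lambda)F)\big)u_n. \end{aligned} \tag{1.4}$$

A common solution makes the choice of $\lambda$ irrelevant. If there is none, the weights describe different compromises, and their solutions together form the weak solution set of a vector variational inequality [8]. One then needs to solve (1.3) for all weights. More generally, we consider

$$0\in E_\lambda x+Bx,\qquad E_\lambda=\sum_{i=1}^m\lambda_iE_i,\qquad \lambda\in\Delta=\Big\{\lambda\ge0:\sum_i\lambda_i=1\Big\}. \tag{1.5}$$

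Running (1.2) at each point of an $\varepsilon$-net of $\Delta$ takes $O(\varepsilon^{-m})$ evaluations. It is not obvious that nearby weights can share this work, since the solutions may jump as $\lambda$ varies.

The closest earlier results concern solution paths of optimization problems. Giesen et al. [9] and Ndiaye et al. [10] estimated the number of parameter values required. Bergou, Diouane and Kungurtsev [11] analysed Newton path-following for strongly convex objectives. Liu and Grigas [12] obtained a one-parameter path with uniform residual $\varepsilon$ from $O(1/\varepsilon)$ gradient and Hessian evaluations, assuming strong convexity and Lipschitz Hessians. Dong, Grigas and Gupta [13] gave first-order bounds for strongly convex problems with smooth solution paths. Problem (1.5) need not have an objective function, strong monotonicity or a continuous path, and we know of no earlier bound for it better than $O(\varepsilon^{-m})$.

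In this paper we prove the following bounds on the number of evaluations, for fixed $m$ and under conditions (A1)–(A3) below.

| | Lower bound (randomized) | Upper bound (deterministic) |
|---|---|---|
| $m=2$ | $\varepsilon^{-3/2}$ | $\varepsilon^{-3/2}$ |
| $m=3$ | $\varepsilon^{-2}\log\frac1\varepsilon$ | $\varepsilon^{-2}\log\frac1\varepsilon\,(\log\log\frac1\varepsilon)^3$ |
| $m\ge4$ | $\varepsilon^{-(m-1)}$ | $\varepsilon^{-(m-1)}$ |

For $m\ge4$, a bounded number of evaluations per net point therefore suffices on average, although one problem alone can require order $1/\varepsilon$. For $m=3$, no bounded average is possible, and we leave the iterated logarithmic gap open. The lower bounds use spaces of large dimension. Vector arithmetic is not counted.

The upper bounds rest on an inequality which replaces Kangtunyakarn's identity when there is no common solution (Lemma 2.4). It bounds from below an indefinite energy of the approximate solutions on a network of weights. We choose the anchors so that every expensive subproblem lowers this energy. The construction uses Morozov's discrepancy principle [14] and Kron reduction of networks [15]. For $m=2$, the latter gives the one-dimensional hierarchical basis; compare [16]. The lower bounds combine a shift-type instance, as in [5], with a random rotation, a familiar device in matrix-vector complexity [17, 18].

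## 2. Preliminaries

An operator $A:H\to H$ is *$\alpha$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$. In that case $I-\alpha A$ is nonexpansive, and $A+B$ is maximal monotone whenever $B$ is. The $1$-inverse strongly monotone operators are exactly the operators $(I-T)/2$ with $T$ nonexpansive. They are nonexpansive and form a convex set. See [19] for these facts.

Fix $m\ge2$ and put $k=m-1$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants depending only on $m$. Let $\Omega_\lambda$ be the solution set of (1.5). We assume:

- **(A1)** each $E_i:H\to H$ is $1$-inverse strongly monotone, and $B$ is maximal monotone;
- **(A2)** each $\Omega_\lambda$, $\lambda\in\Delta$, contains a point of norm at most $1$;
- **(A3)** $\|E_i0-E_j0\|\le2$ for all $i,j$.

When $B=0$, (A3) follows from (A1) and (A2). The constants are a normalization. Suppose that the modulus is $1/L$, that each solution set is within distance $R$ of $u$, and that $\|E_iu-E_ju\|\le2LR$. Translation and scaling then give (A1)–(A3), with $\varepsilon/(LR)$ in place of $\varepsilon$.

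**Definition 2.1.** A map $\hat x:\Delta\to H$ is an *$\varepsilon$-solution map* if

$$\operatorname{dist}\big(0,E_\lambda\hat x(\lambda)+B\hat x(\lambda)\big)\le\varepsilon\qquad\text{for all }\lambda\in\Delta.$$

One *call* evaluates $E_1,\dots,E_m$ at a chosen point, and one resolvent $J_r^B$ at a chosen point. An algorithm makes calls adaptively and then outputs the whole map.

**Lemma 2.2.** [3] *Let $T:H\to H$ be nonexpansive with a fixed point $z$, and let $y_{i+1}=\frac1{i+2}y_0+\frac{i+1}{i+2}Ty_i$. Then $\|y_i-Ty_i\|\le2\|y_0-z\|/(i+1)$.*

**Lemma 2.3.** [19, Chapter 23] *Let $M$ be maximal monotone with zero set $Z\ne\emptyset$, and put $z_\mu=J^M_{1/\mu}\bar x$ for $\mu>0$. Then $\|\bar x-z_\mu\|$ is nonincreasing in $\mu$ and is at most $\operatorname{dist}(\bar x,Z)$. Moreover, $z_\mu\to P_Z\bar x$ as $\mu\to0$.*

For $0<\varepsilon\le1$, put $M_\lambda=E_\lambda+B+\varepsilon I$. Then

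$$w\in M_\lambda x,\quad\|w\|\le\varepsilon\quad\Longrightarrow\quad\|x\|\le3. \tag{2.1}$$

Indeed, take $z\in\Omega_\lambda$ with $\|z\|\le1$. Since $\varepsilon z\in M_\lambda z$, strong monotonicity gives $\varepsilon\|x-z\|\le\|w-\varepsilon z\|\le2\varepsilon$. Also, if $E$ and $F$ are convex combinations of the $E_i$, then (A1) and (A3) give

$$\|Ex-Fx\|\le8\qquad\text{for }\|x\|\le3. \tag{2.2}$$

**Lemma 2.4.** *Let $E,F$ be convex combinations of the $E_i$, let $p\ge2$, and put $t_l=\sin^2(\pi l/p)$ for $l\in\mathbb Z/p\mathbb Z$. Suppose that $\|x_l\|\le3$ and*

$$w_l\in t_lEx_l+(1-t_l)Fx_l+Bx_l+\varepsilon x_l.$$

*Then*

$$\sum_{l\in\mathbb Z/p\mathbb Z}\langle x_{l+1}-x_l,w_{l+1}-w_l\rangle\ge-\frac{57\pi^2}{p}.$$

*Proof.* Put $D=E-F$ and $q_l=\langle Dx_l,x_l\rangle$, so that $|q_l|\le24$. Let $\eta=\pi/p$ and $\varphi_l=(2l+1)\eta$. Fix $l$ and write $x=x_{l+1}$, $y=x_l$ and $t=(t_l+t_{l+1})/2$. We have

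$$\delta_l:=t_{l+1}-t_l=\sin\varphi_l\sin\eta,\qquad 4t(1-t)=1-\cos^2\varphi_l\cos^2\eta\ge\sin^2\varphi_l.$$

By (A1),

$$\langle x-y,w_{l+1}-w_l\rangle\ge t\|Ex-Ey\|^2+(1-t)\|Fx-Fy\|^2+\frac{\delta_l}2\langle Dx+Dy,x-y\rangle.$$

Let $a=\|Dx-Dy\|$. The first two terms sum to at least $t(1-t)a^2$. For the third, use

$$\tfrac12\langle Dx+Dy,x-y\rangle=q_{l+1}-q_l-\tfrac12\langle Dx-Dy,x+y\rangle.$$

It follows that

$$\begin{aligned}\langle x-y,w_{l+1}-w_l\rangle&\ge\tfrac14(a\sin\varphi_l)^2-3\eta|a\sin\varphi_l|+\delta_l(q_{l+1}-q_l)\\&\ge-9\eta^2+\delta_l(q_{l+1}-q_l).\end{aligned}$$

Since $|\delta_l-\delta_{l-1}|\le2\eta^2$, summation by parts gives $\sum_l\delta_l(q_{l+1}-q_l)\ge-48p\eta^2$. This proves the lemma. ∎

**Lemma 2.5.** *Let $\lambda\in\Delta$, $\|\bar x\|\le3$, $b\in[\varepsilon/2,\varepsilon]$ and $\sigma\in(0,1/2]$. There is a deterministic procedure $\operatorname{Solve}(\lambda,\bar x,b,\sigma)$ returning $x$, $w\in M_\lambda x$ and $\tau\in[0,28/\varepsilon]$ such that:*

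(i) *$\|w\|\le b$;*

(ii) *the number of calls is $\lesssim(1+\tau)\log^2(2/\sigma)$;*

(iii) *every $\bar w$ with $\|\bar w\|\le b-\sigma\varepsilon$ satisfies*

$$\langle\bar x-x,w-\bar w\rangle\ge\varepsilon^2\Big(\frac{\sigma\tau}8-1\Big).$$

*Proof.* Put $\delta=\sigma/28$. For $0<\mu\le1$, let $z_\mu=J^{M_\lambda}_{1/\mu}\bar x$ and $r(\mu)=\mu\|\bar x-z_\mu\|$. The strongly monotone operator $M_\lambda$ has a zero, so (2.1) and Lemma 2.3 give $r(\mu)\le6\mu$.

We first describe a *trial* with parameter $\mu$. The operator $A_\mu y=E_\lambda y+\varepsilon y+\mu(y-\bar x)$ is $\frac13$-inverse strongly monotone. Hence $T=J^B_{1/3}(I-A_\mu/3)$ is nonexpansive, and it fixes $z_\mu$. For $x=Ty$, the vector

$$e=3(y-x)-A_\mu y+A_\mu x\in(A_\mu+B)x$$

satisfies $\mu\|x-z_\mu\|\le\|e\|\le3\|y-x\|$. By Lemma 2.2, $\lceil12/\mu\rceil$ Halpern steps from $y_0$ therefore yield

$$\|e\|\le\tfrac\mu2\|y_0-z_\mu\|,\qquad\|x-z_\mu\|\le\tfrac12\|y_0-z_\mu\|.$$

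Perform $\lceil\log_2(1/\delta)\rceil$ such rounds, starting at $\bar x$ and restarting each round from the last $x$. Put $w=e+\mu(\bar x-x)\in M_\lambda x$. The trial uses $\lesssim\mu^{-1}\log(1/\delta)$ calls and gives

$$\|e\|\le\delta r(\mu),\qquad\big|\|w\|-r(\mu)\big|\le2\delta r(\mu). \tag{2.3}$$

Call the trial *successful* if $\|w\|\le b$. In that case $\|e\|\le2\delta b$. Since $\|w\|\le7\mu$, every trial with $\mu\le b/7$ succeeds.

If the trial with $\mu=1$ succeeds, return its result and $\tau=0$. Then

$$\langle\bar x-x,w-\bar w\rangle=\langle w-e,w-\bar w\rangle\ge-b^2/4-4\delta b^2\ge-\varepsilon^2.$$

Otherwise, halve $\mu$ until a trial succeeds. Then bisect the last interval $\lceil\log_2(1/\delta)\rceil$ times, keeping a successful lower endpoint $\mu_-$ and an unsuccessful upper endpoint $\mu_+$. At the end, $\mu_+\le(1+\delta)\mu_-$. Return the result for $\mu_-$ and $\tau=1/\mu_-$.

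Claims (i) and (ii) follow, and $\mu_+>b/7$ gives $\tau\le28/\varepsilon$. By Lemma 2.3, $r(\mu_-)\ge r(\mu_+)/(1+\delta)$. Hence (2.3) gives

$$\|w\|\ge\frac{(1-2\delta)b}{(1+\delta)(1+2\delta)}\ge(1-5\delta)b.$$

Since $\|\bar w\|\le(1-28\delta)b$, we obtain

$$\mu_-\langle\bar x-x,w-\bar w\rangle=\langle w-e,w-\bar w\rangle\ge\big[(1-10\delta)-(1-28\delta)-4\delta\big]b^2\ge\frac{\sigma\varepsilon^2}8.\qquad∎$$

A *network* is a finite connected graph with positive edge weights, called conductances. Parallel edges are added, and $c_{ab}$ denotes the total conductance between distinct vertices $a$ and $b$. The *degree* of $a$ is $\sum_bc_{ab}$. For families $x,w$ in $H$ indexed by the vertices, put

$$\mathcal E(x,w)=\sum_{\{a,b\}}c_{ab}\langle x_a-x_b,w_a-w_b\rangle.$$

For a real function $f$, write $\mathcal E(f)=\mathcal E(f,f)$.

To *eliminate* a vertex $v$, let $d_v$ be its current degree and put $p_{va}=c_{va}/d_v$. Delete $v$, and add $c_{va}c_{vb}/d_v$ to $c_{ab}$ for each pair of remaining vertices.

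**Lemma 2.6.** (cf. [15]) *Elimination preserves connectedness, decreases no conductance between remaining vertices, and increases no degree. If $\mathcal E'$ is the form after eliminating $v$, then*

$$\mathcal E(x,w)=\mathcal E'(x,w)+d_v\Big\langle x_v-\sum_ap_{va}x_a,\;w_v-\sum_ap_{va}w_a\Big\rangle. \tag{2.4}$$

*After elimination of all vertices outside a nonempty set $S$, the energy of a real function on $S$ is the minimum of the original energy over its extensions.*

*Proof.* The degree of $a$ decreases by $c_{va}^2/d_v$, and the other two properties in the first sentence are immediate. Formula (2.4) follows by expanding around the two weighted means: the covariance term is $\sum_{\{a,b\}}p_{va}p_{vb}\langle x_a-x_b,w_a-w_b\rangle$. For the last assertion, take $x=w=f$ and minimize successively over the eliminated values. ∎

**Lemma 2.7.** *Let $Q'\subset Q$ be squares in $\mathbb Z^2$ with sides $2^{-s}h$ and $h$. Let $f_Q$ denote the mean of a real function $f$ over $Q$. Then*

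$$|f_Q-f_{Q'}|^2\lesssim(1+s)\sum_{\{a,b\}\subset Q,\ |a-b|=1}(f(a)-f(b))^2.$$

*Proof.* The graph Laplacian of $Q$ has an orthonormal basis of cosine eigenfunctions $\psi_\omega$, $\omega\in\{0,\dots,h-1\}^2$. They satisfy $|\psi_\omega|\le2/h$, and their eigenvalues are at least $4|\omega|^2/h^2$. By the Cauchy–Schwarz inequality, the required constant is at most

$$\sum_{\omega\ne0}\frac{h^2}{4|\omega|^2}\big((\psi_\omega)_{Q'}\big)^2.$$

The terms with $|\omega|\le2^s$ contribute at most $\sum_{0<|\omega|\le2^s}|\omega|^{-2}\lesssim1+s$. The others contribute at most $1/4$, because $\sum_\omega((\psi_\omega)_{Q'})^2=1/|Q'|=4^s/h^2$. ∎

## 3. Main Results

In this section we construct $\varepsilon$-solution maps and then prove the lower bounds.

**Theorem 3.1.** *For each $m\ge2$ and $0<\varepsilon\le1/16$, there is a deterministic algorithm which, in any real Hilbert space and for all data satisfying (A1)–(A3), finds an $\varepsilon$-solution map with $N$ calls, where*

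$$N\lesssim\begin{cases}\varepsilon^{-3/2},&m=2,\\ \varepsilon^{-2}\log(1/\varepsilon)\,(\log\log(1/\varepsilon))^3,&m=3,\\ \varepsilon^{-(m-1)},&m\ge4.\end{cases}$$

*Proof.* It suffices to obtain residual $(4+13k)\varepsilon$ and then rescale $\varepsilon$. The proof has five steps.

**Step (I): The algorithm.** Choose $n=2^\nu$ with $1/\varepsilon\le n<2/\varepsilon$, and let $V=(\mathbb Z/n\mathbb Z)^k$. The formulas

$$\lambda_i=t_i\prod_{j<i}(1-t_j)\quad(i\le k),\qquad\lambda_m=\prod_{j\le k}(1-t_j)$$

define a map of $[0,1]^k$ onto $\Delta$ which is affine in each variable separately. For $v\in V$, let $\lambda(v)$ be its value at $t_i=\sin^2(\pi v_i/n)$.

We shall specify a network on $V$, a partition into layers $\Lambda_0,\dots,\Lambda_q$ with $\Lambda_q=\{0\}$, and positive numbers $\theta_0,\dots,\theta_{q-1}$ with sum at most $1/2$. None of these depends on the operators.

Eliminate the vertices of $\Lambda_0$, then those of $\Lambda_1$, and so on, until only $0$ remains. Record $d_v$ and $p_{va}$ when $v$ is eliminated. Put $b_j=\varepsilon(1-\sum_{i<j}\theta_i)$. For $v\in\Lambda_j$ with $j<q$, put

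$$\gamma_v=d_v\sum_{a\in\Lambda_{j+1}\cup\dots\cup\Lambda_q}p_{va},\qquad\sigma_v=\frac{\theta_j\gamma_v}{d_v}.$$

Our choices will ensure that $\gamma_v>0$.

First compute $(x_0,w_0,\tau_0)=\operatorname{Solve}(\lambda(0),0,b_q,1/2)$. Then visit the other vertices in the reverse order of elimination, and compute

$$\begin{cases}\bar x_v=\sum_ap_{va}x_a,\\ (x_v,w_v,\tau_v)=\operatorname{Solve}(\lambda(v),\bar x_v,b_j,\sigma_v),\qquad v\in\Lambda_j.\end{cases} \tag{3.1}$$

Each anchor $\bar x_v$ is a convex combination of points already computed. By (2.1), all $x_v$ and $\bar x_v$ have norm at most $3$.

Given $\lambda\in\Delta$, choose a preimage $t$ and a vertex $v$ with $|t_i-\sin^2(\pi v_i/n)|\le\pi/(2n)$ for all $i$. Set $\hat x(\lambda)=x_v$. Changing one coordinate at a time and using (2.2), we get $\|E_\lambda x_v-E_{\lambda(v)}x_v\|\le13k\varepsilon$. Since $\|w_v-\varepsilon x_v\|\le4\varepsilon$, the residual is at most $(4+13k)\varepsilon$. By Lemma 2.5,

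$$N\lesssim n+\sum_{v\ne0}(1+\tau_v)\log^2(2/\sigma_v). \tag{3.2}$$

**Step (II): The energy bounds the total work.** Let $V_j=2^jV$, so that $V_j=\{0\}$ for $j\ge\nu$. For $0\le i\le j\le\nu$ with $i<\nu$, let $\Gamma(i,j)$ be the family of edges $\{v,v+2^ie_s\}$, $1\le s\le k$, for which $2^i$ divides $v_s$ and $2^j$ divides the other coordinates of $v$. Edges are counted with multiplicity.

This family consists of $k(n/2^j)^{k-1}$ cycles of length $n/2^i$. Lemma 2.4 applies to each of them, so

$$-\sum_{\{a,b\}\in\Gamma(i,j)}\langle x_a-x_b,w_a-w_b\rangle\lesssim2^{i-j(k-1)}n^{k-2}. \tag{3.3}$$

We use the following networks.

- For $k=1$, take $\Gamma(0,0)$ with unit conductances.
- For $k=2$, put $\ell=\lceil\log_2\nu\rceil$. Take $\Gamma(0,0)$ and all $\Gamma(j-\ell,j)$, $\ell\le j\le\nu$, with unit conductances.
- For $k\ge3$, take all $\Gamma(j,j)$, $0\le j<\nu$, and give the edges of $\Gamma(j,j)$ conductance $2^{j/2}$.

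In each case, summing (3.3) gives $-\mathcal E(x,w)\lesssim n^{k-2}\le\varepsilon^2n^k$. The total conductance is $\lesssim n^k$, so $\sum_vd_v\lesssim n^k$ by Lemma 2.6.

Put $\bar w_v=\sum_ap_{va}w_a$, where $v\in\Lambda_j$. All vectors in this average have norm at most $b_j$. Those from layers of larger index have norm at most $b_j-\theta_j\varepsilon$, and their total weight is $\gamma_v/d_v$. Hence $\|\bar w_v\|\le b_j-\sigma_v\varepsilon$. Repeated use of (2.4), followed by Lemma 2.5(iii), gives

$$-\mathcal E(x,w)=\sum_{v\ne0}d_v\langle\bar x_v-x_v,w_v-\bar w_v\rangle\ge\varepsilon^2\sum_{v\ne0}d_v\Big(\frac{\sigma_v\tau_v}8-1\Big).$$

Consequently,

$$\sum_{j<q}\theta_j\sum_{v\in\Lambda_j}\gamma_v\tau_v\lesssim n^k. \tag{3.4}$$

It remains to choose the layers and the numbers $\theta_j$.

**Step (III): Two operators.** Let $k=1$ and $q=\nu$. For $j<\nu$, take

$$\Lambda_j=V_j\setminus V_{j+1},\qquad\theta_j=\tfrac1{14}\,2^{-|j-\nu/2|/2}.$$

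Just before $\Lambda_j$ is eliminated, the network is a cycle on $V_j$ with conductances $2^{-j}$. The neighbours of $v\in\Lambda_j$ lie in $V_{j+1}$. Thus $\gamma_v=d_v=2^{1-j}$ and $\sigma_v=\theta_j$. By (3.4) and $\tau_v\le28n$,

$$\sum_{v\in\Lambda_j}\tau_v\lesssim\min\{n2^j/\theta_j,\;n^22^{-j}\}\lesssim n^{3/2}\,2^{-|j-\nu/2|/2}.$$

Since $\log(2/\theta_j)\lesssim1+|j-\nu/2|$, inequality (3.2) gives $N\lesssim n\nu^2+n^{3/2}\lesssim n^{3/2}$.

**Step (IV): Four or more operators.** Let $k\ge3$. Split each $V_j\setminus V_{j+1}$ into $k$ layers according to the number of odd coordinates of $v/2^j$. Order the layers by increasing $j$ and, for fixed $j$, by decreasing number of odd coordinates. Assign to each layer of $V_j\setminus V_{j+1}$ the value $\theta=2^{-j/4}/(14k)$.

Let $v\in V_j\setminus V_{j+1}$. Changing an odd coordinate of $v/2^j$ by one gives a neighbour in a later layer, joined to $v$ with conductance at least $2^{j/2}$. The original degree of $v$ is at most $2k\sum_{i\le j}2^{i/2}$. By Lemma 2.6,

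$$2^{j/2}\le\gamma_v\le d_v\lesssim2^{j/2}.$$

Therefore $\sigma_v\gtrsim2^{-j/4}$, and (3.4) yields $\sum_{v\in V_j\setminus V_{j+1}}\tau_v\lesssim2^{-j/4}n^k$. By (3.2),

$$N\lesssim n+n^k\sum_{j\ge0}(j+1)^2\big(2^{-jk}+2^{-j/4}\big)\lesssim n^k.$$

**Step (V): Three operators.** Let $k=2$. We construct $q\lesssim\nu$ layers for which $\gamma_v\gtrsim1/\ell$.

For $0\le j\le\nu$ and $v\in V_j$, let $Q_j(v)=v+\{0,\dots,2^j-1\}^2$. Let $\mathcal E_Q(f)$ be the energy of the original edges with both ends in $Q$. We claim that, for an absolute constant $c_1$ and every real $f$,

$$|f(v)-f_Q|\le c_1\sqrt{\ell\,\mathcal E_Q(f)},\qquad Q=Q_j(v). \tag{3.5}$$

For $j<\ell$, this follows from Lemma 2.7 with $Q'=\{v\}$. For $j\ge\ell$, we use induction on $j$. The point $v'=v+2^{j-\ell}e_1$ is joined to $v$ by an edge of $\Gamma(j-\ell,j)$. The squares $Q'=Q_{j-\ell}(v)$ and $Q''=Q_{j-\ell}(v')$ are disjoint subsets of $Q$, and

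$$\begin{aligned}2(f(v)-f_Q)={}&\big[f(v)-f(v')\big]+\big[f(v)-f_{Q'}+f(v')-f_{Q''}\big]\\&+\big[f_{Q'}+f_{Q''}-2f_Q\big].\end{aligned}$$

Bound the first bracket by the edge $\{v,v'\}$ and the third by Lemma 2.7. For the second, use the induction hypothesis and $\mathcal E_{Q'}+\mathcal E_{Q''}\le\mathcal E_Q$. This gives

$$|f(v)-f_Q|\le\big(c_2+c_1/\sqrt2\big)\sqrt{\ell\,\mathcal E_Q(f)}$$

with an absolute constant $c_2$. Taking $c_1$ large proves (3.5).

Now let $j<\nu$ and $j'=\min\{j+\ell,\nu\}$. Suppose that $f$ vanishes on $V_{j'}$. Each $v\in V_j$ belongs to a unique square $Q=Q_{j'}(a)$ with $a\in V_{j'}$. Apply (3.5) to $Q_j(v)$ and to $Q$, and compare the two means by Lemma 2.7. Since $f(a)=0$, we obtain

$$f(v)^2\lesssim\ell\,\mathcal E_Q(f). \tag{3.6}$$

We next reduce the vertex set from $V_j$ to $V_{j'}$ using at most $4\ell+1$ layers. The subgroup $G=V_{j'+\ell}$ acts on $V_j$ by translation, with at most $2^{4\ell}$ orbits. Suppose that the current vertex set $S$ is $G$-invariant and $V_{j'}\subsetneq S\subset V_j$. Write $c(X,Y)$ for the current total conductance between disjoint sets $X,Y\subset S$.

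Each original edge family is either $G$-invariant or has all its endpoints in $V_{j'}$. By the minimum characterization in Lemma 2.6, the current conductances with an endpoint outside $V_{j'}$ are therefore $G$-invariant.

Let $O\subset S\setminus V_{j'}$ be an orbit, and let $f$ be the extension of least energy of its indicator function on $S$. Distinct points of $O$ lie in distinct squares $Q_{j'}(a)$. Thus (3.6) gives

$$c(O,S\setminus O)=\mathcal E(f)\gtrsim|O|/\ell. \tag{3.7}$$

Divide the orbits in $S\setminus V_{j'}$ into two classes, one of which may be empty, so as to maximize the conductance between the classes. Let the next layer $\Lambda$ be the union of the larger class. Moving one orbit to the other class cannot increase that conductance. Hence each orbit $O\subset\Lambda$ satisfies

$$c(O,S\setminus\Lambda)\ge\tfrac12c(O,S\setminus O).$$

By (3.7) and invariance, $c(\{v\},S\setminus\Lambda)\gtrsim1/\ell$ for every $v\in\Lambda$. Eliminating other vertices of $\Lambda$ cannot decrease this conductance, so $\gamma_v\gtrsim1/\ell$. The set $S\setminus\Lambda$ is again $G$-invariant, and it has at most half as many orbits outside $V_{j'}$. Thus $4\ell+1$ layers suffice.

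Apply this construction for $j=0,\ell,2\ell,\dots$ until only $0$ remains. It produces $q\lesssim\nu$ layers. Give each the value $\theta=1/(2q)$. Then (3.4) yields $\sum_{v\ne0}\tau_v\lesssim n^2\nu\ell$. All original degrees are at most $4(\nu+1)$, so $\sigma_v\gtrsim1/(\nu^2\ell)$ and $\log(2/\sigma_v)\lesssim\ell$. By (3.2), $N\lesssim n^2\nu\ell^3$. ∎

The method also gives strong convergence to the nearest solution for all weights simultaneously, without a common solution.

**Corollary 3.2.** *Assume (A1)–(A3). Let $\alpha_n>0$ and $0<\varepsilon_n\le1/16$ satisfy $\alpha_n\to0$ and $\varepsilon_n/\alpha_n\to0$. Let $\hat x_n$ be the $\varepsilon_n$-solution map given by Theorem 3.1 with $B+\alpha_nI$ in place of $B$. Then $\hat x_n(\lambda)\to P_{\Omega_\lambda}0$ strongly for every $\lambda\in\Delta$.*

*Proof.* Let $z_n(\lambda)$ be the zero of $E_\lambda+B+\alpha_nI$. By Lemma 2.3, it has norm at most $1$ and converges to $P_{\Omega_\lambda}0$. In particular, Theorem 3.1 applies to the modified data. Strong monotonicity gives $\|\hat x_n(\lambda)-z_n(\lambda)\|\le\varepsilon_n/\alpha_n$. ∎

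**Theorem 3.3.** *Fix $m\ge2$, and let $\varepsilon$ be sufficiently small in terms of $m$. Suppose that a randomized algorithm makes at most $N$ calls and returns an $\varepsilon$-solution map with probability at least $1/2$, for all data satisfying (A1)–(A3) in every finite dimension. Then*

$$N\gtrsim\begin{cases}\varepsilon^{-3/2},&m=2,\\ \varepsilon^{-2}\log(1/\varepsilon),&m=3,\\ \varepsilon^{-(m-1)},&m\ge4.\end{cases}$$

*This remains true if $B=0$ and the operators $E_i$ differ only by constant vectors.*

*Proof.* We divide the proof into four steps.

**Step (I): The instance.** Let $h\ge1$ be an integer, to be chosen later. For $\omega\in\{1,\dots,h\}^k$, put

$$S_h=\sum_\omega\frac1{|\omega|^2+1/\varepsilon},\qquad\beta_\omega=\frac1{4\pi k\sqrt{S_h}\,(|\omega|^2+1/\varepsilon)}.$$

Let $K=2h^k$, and define $g:\mathbb R^k\to\mathbb R^K$ by

$$g(s)=\big(\beta_\omega\cos(4\pi k\,\omega\cdot s),\ \beta_\omega\sin(4\pi k\,\omega\cdot s)\big)_\omega.$$

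Since $\sum_\omega\beta_\omega^2(|\omega|^2+1/\varepsilon)=(4\pi k)^{-2}$, the map $g$ is nonexpansive and $\|g(s)\|^2\le\varepsilon/2$.

Regard $\mathbb R^K$ as the span of the first $K$ coordinate vectors of $\mathbb R^d$, with $d$ large. Let $\Pi$ be the projection onto its orthogonal complement, and let $U$ be a Haar-distributed orthogonal matrix. On $H=\mathbb R^k\times\mathbb R^d$, put

$$T(s,x)=\big(0,\ (1-\varepsilon)\Pi Ux+g(s)\big).$$

The two summands lie in orthogonal subspaces, so $T$ is nonexpansive. Define

$$B=0,\qquad E_m=\tfrac12(I-T),\qquad E_i=E_m-(e_i/4,0)\quad(i\le k).$$

Condition (A1) holds. The zero of $E_\lambda$ is $(s_\lambda,x_\lambda)$, where

$$s_\lambda=\tfrac12(\lambda_1,\dots,\lambda_k),\qquad x_\lambda=(1-\varepsilon)\Pi Ux_\lambda+g(s_\lambda).$$

Orthogonality gives $\|x_\lambda\|^2\le(1-\varepsilon)^2\|x_\lambda\|^2+\varepsilon/2$, so $\|x_\lambda\|^2\le1/2$. Hence (A2) holds, and (A3) follows. Each call can be simulated by one product with $U$.

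Suppose that $\|E_\lambda(s,x)\|\le\varepsilon$. Then $\|s-s_\lambda\|\le2\varepsilon$, and therefore $\|x-(1-\varepsilon)\Pi Ux-g(s_\lambda)\|\le4\varepsilon$. This implies $\|x-x_\lambda\|\le4$. Consequently,

$$\|x\|\le5,\qquad\|x-\Pi Ux-g(s_\lambda)\|\le9\varepsilon. \tag{3.8}$$

Consider the $P=(2h+1)^k$ points $p/(2k(2h+1))$, where $p\in\{0,\dots,2h\}^k$. Each equals $s_\lambda$ for some $\lambda\in\Delta$. Let $g_p$ be the corresponding value of $g$, and let $x_p$ be the second component of the algorithm's output at that weight. By orthogonality of the discrete Fourier modes, the matrix $\Sigma=P^{-1}\sum_pg_pg_p^\top$ is diagonal, with each $\beta_\omega^2/2$ appearing twice. Thus

$$\Big(\sum_{i=1}^K\sqrt{\Sigma_{ii}}\Big)^2=\frac{S_h}{8\pi^2k^2}. \tag{3.9}$$

**Step (II): New answers are almost orthogonal to the past.** Append the vectors $x_p$ to the queries, and put $N'=N+P$. By Gram–Schmidt orthogonalization, with extra queries if needed, we may assume that the queries to $U$ are orthonormal vectors $q_1,\dots,q_{N'}$ whose span contains every $x_p$. Each $q_t$ is determined by the random seed and the earlier answers.

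Conditionally on this information, invariance of Haar measure shows that $Uq_t$ is uniform on the unit sphere orthogonal to $Uq_1,\dots,Uq_{t-1}$. Let

$$H_t=\mathbb R^K+\operatorname{span}\{q_1,\dots,q_t,Uq_1,\dots,Uq_{t-1}\}.$$

It follows that

$$\mathbb E\|P_{H_t}Uq_t\|^2\le\frac{K+2N'}{d-N'}.$$

Let $f_t$ be the normalized component of $Uq_t$ orthogonal to $H_t$. For large $d$, this component is almost surely nonzero. The vectors $f_t$ are orthonormal and orthogonal to $\mathbb R^K$, and $f_t\perp q_s$ for $s\le t$. Moreover,

$$\|\Pi Uq_t-f_t\|\le\|Uq_t-f_t\|\le\sqrt2\,\|P_{H_t}Uq_t\|.$$

Let $Q$ and $\Phi$ be the matrices with columns $q_t$ and $f_t$. For sufficiently large $d$, Markov's inequality gives $\|\Pi UQ-\Phi\|\le\varepsilon/5$ with probability at least $3/4$. Fix an outcome for which this holds and the algorithm succeeds. Writing $x_p=Qc_p$, we obtain from (3.8)

$$\|(Q-\Phi)c_p-g_p\|\le10\varepsilon\qquad\text{for all }p. \tag{3.10}$$

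**Step (III): A trace inequality.** Put $X=\Phi^\top Q$, and let $Z$ consist of the first $K$ rows of $Q$. The matrix $X$ is strictly upper triangular, and Bessel's inequality gives $X^\top X+Z^\top Z\preceq I$. Let $Y=(I-X)^{-1}$ and $W=ZY$. Since $XY=Y-I$,

$$W^\top W\preceq Y^\top(I-X^\top X)Y=Y+Y^\top-I.$$

All diagonal entries of $Y$ equal $1$. Hence $\Theta=I+WW^\top$ satisfies $\operatorname{tr}\Theta\le K+N'$.

Project the vector in (3.10) onto the range of $\Phi$ and onto $\mathbb R^K$. With $y=(I-X)c_p$, this gives

$$100\varepsilon^2\ge\|y\|^2+\|Wy-g_p\|^2\ge g_p^\top\Theta^{-1}g_p,$$

where the last expression is the minimum over $y$. Average over $p$, and use that $\Sigma$ is diagonal and $(\Theta^{-1})_{ii}\ge1/\Theta_{ii}$. We get $\sum_i\Sigma_{ii}/\Theta_{ii}\le100\varepsilon^2$. The Cauchy–Schwarz inequality and (3.9) now yield

$$N+(2h+1)^k+2h^k\ge\frac{S_h}{800\pi^2k^2\varepsilon^2}. \tag{3.11}$$

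**Step (IV): The choice of $h$.** For $k\le2$, take $h=\lfloor1/\varepsilon\rfloor$. If $k=1$, the frequencies $\omega\le\varepsilon^{-1/2}$ give $S_h\gtrsim\varepsilon^{1/2}$. If $k=2$, the frequencies with $\varepsilon^{-1/2}\le|\omega|\le h$ give $S_h\gtrsim\log(1/\varepsilon)$. In both cases $h^k$ is negligible compared with the right side of (3.11) as $\varepsilon\to0$, and the claimed bound follows.

For $k\ge3$, take $h=\lfloor\alpha/\varepsilon\rfloor$ with $\alpha>0$ fixed. For small $\varepsilon$ we have $h^2\ge1/\varepsilon$, and so $S_h\ge h^{k-2}/(k+1)$. Thus (3.11) gives

$$N\ge h^{k-2}\varepsilon^{-2}(c_3-c_4\alpha^2),$$

where $c_3,c_4>0$ depend only on $k$. Choosing $\alpha^2=c_3/(2c_4)$ gives $N\gtrsim\varepsilon^{-k}$. ∎

## 4. Examples

We give two problems on the real line which have no common solution, and then write out the method for two operators.

**Example 4.1.** Let $B=0$, $Ex=(x-1)/3$ and $Fx=(x+1)/5$. This is the pair in [7, Example 4.1] with one sign changed. The zero of $\lambda E+(1-\lambda)F$ is

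$$\frac{8\lambda-3}{2\lambda+3},$$

which runs through $[-1,1]$ as $\lambda$ runs through $[0,1]$. Conditions (A1)–(A3) hold.

**Example 4.2.** Let $B$ be the normal cone of $C=[-1,1]$, and let $E\equiv1$ and $F\equiv-1$. The solution set of (1.3) is $\{1\}$ for $\lambda<1/2$, all of $C$ for $\lambda=1/2$, and $\{-1\}$ for $\lambda>1/2$. There is no continuous solution path, but (A1)–(A3) again hold.

For $m=2$, scheme (3.1) requires no network computation. We identify the weight $(\lambda,1-\lambda)$ with $\lambda$.

**Algorithm 1.** Choose $n=2^\nu\in[1/\varepsilon,2/\varepsilon)$. Put $\theta_j=2^{-|j-\nu/2|/2}/14$ and $b_j=\varepsilon(1-\sum_{i<j}\theta_i)$. Indices of points are taken modulo $n$.

*Step 1:* Obtain $x_0$ from $\operatorname{Solve}(0,0,b_\nu,1/2)$. Set $j=\nu-1$.

*Step 2:* For each odd multiple $v$ of $2^j$, form the anchor

$$\bar x_v=\tfrac12\big(x_{v-2^j}+x_{v+2^j}\big).$$

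*Step 3:* For each such $v$, obtain $x_v$ from $\operatorname{Solve}(\sin^2(\pi v/n),\bar x_v,b_j,\theta_j)$.

*Step 4:* If $j>0$, decrease $j$ by one and return to Step 2.

*Step 5:* Set $\hat x(\lambda)=x_v$, where $\sin^2(\pi v/n)$ is nearest to $\lambda$.

Under (A1)–(A3), Algorithm 1 has residual at most $17\varepsilon$ for every $\lambda\in[0,1]$ and makes $O(\varepsilon^{-3/2})$ calls. By Theorem 3.3, no algorithm has a smaller dimension-free worst-case order.
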